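# THE VALUE OF RANDOMIZATION IN ESTIMATING A BINOMIAL PROBABILITY UNDER CONCAVE POWER LOSS

Claude

*Autonomous unpublished manuscript*

**1. Summary.** When a probability $p$ is estimated from the number of successes in $n$ trials, with loss $|p-t|^s$ for a fixed $0<s<1$, every minimax estimate is known to be randomized. We ask how much the randomization gains, and how much of it is needed. The minimax risk attainable with one throw of a fair $k$-sided die is found with relative error $O(1/n)$, uniformly in $k$. In particular, forbidding randomization raises the minimax risk by an amount asymptotic to $\sqrt{8/\pi}\,(2^{-s}-1)\zeta(-s)\,n^{-s-1/2}$. No discrete randomization is exactly minimax for any $n$. For one trial the minimax estimate is obtained in closed form and shown to be unique.

**2. Introduction.** Let $X$ take the value $x$ with probability $b_x(p)=\binom nx p^xq^{n-x}$, where $n\ge1$, $0\le p\le1$ and $q=1-p$. An estimate $T$ is described by its conditional distributions $\mu_0,\dots,\mu_n$ given $X=0,\dots,n$. We take these on $[0,1]$, since truncation cannot increase the loss. Throughout, $0<s<1$ is fixed and the risk is

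$$R_T(p)=\sum_x b_x(p)\int|p-t|^s\,d\mu_x(t).$$

Hodges and Lehmann [1] proved that randomization is unnecessary when the loss is convex. They used the present problem, in their Theorem 3.4, to show that convexity cannot be dropped. Their proof perturbs the best nonrandomized estimate at $x=0$ and $x=n$ only. Near $p=\frac12$ these outcomes have exponentially small probability, so the argument does not tell whether the gain is of appreciable size.

Other work on the subject does not settle this. The elimination of randomization by Dvoretzky, Wald and Wolfowitz [2] requires observations without atoms. Benko, Coroian, Dragnev and Orive [3] characterized the binomial minimax estimate for absolute error, but there the loss is convex and the gain is zero. Asymptotic lower bounds of the kind introduced by Levit [4] rest on Bayes risks, and a Bayes risk is the same whether or not randomization is allowed. We know of no earlier determination of even the order of the gain.

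Let $M_n$ be the minimax risk among all estimates. Let $M_{n,k}$ be the minimax risk among estimates $t(X,I)$, where $I$ is independent of $X$ and uniform on $\{1,\dots,k\}$, and the function $t$ is arbitrary. Thus $M_{n,1}$ is the nonrandomized minimax risk. With $Z$ standard normal and $\zeta$ the Riemann zeta function, put

$$\kappa=E|Z|^s,\qquad \gamma=2(2^{-s}-1)\zeta(-s)>0,$$

$$A_n=\frac{\kappa}{(2+2\sqrt n)^s},\qquad D_{n,k}=\sqrt{\frac2\pi}\;\frac{\gamma}{k^{1+s}\,n^{s+1/2}}.$$

THEOREM 2.1. *There is a constant $C$, depending only on $s$, such that for all $n\ge1$ and $k\ge1$,*

$$|M_n-A_n|\le Cn^{-1-s/2},\qquad |M_{n,k}-A_n-D_{n,k}|\le Cn^{-1-s/2}.$$

*In particular $M_{n,k}-M_n\sim D_{n,k}$ for each fixed $k$ as $n\to\infty$.*

For large $n$, therefore, one toss of a fair coin secures the fraction $1-2^{-1-s}$ of the whole gain. When $s=\frac12$ this is about 65 per cent, and the whole gain is worth about $0.67\,n^{1/4}$ additional trials (section 7). For the same loss and a single trial, randomization lowers the minimax risk from $0.5$ to about $0.453$ (section 3). We do not treat dice with unequal probabilities.

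The upper bounds are proved in section 5. They use the addition of a uniform variable to $X$, familiar from Stevens [5], and an Euler–Maclaurin formula of the type given by Navot [6], which accounts for the zeta function.

The main difficulty is the lower bound for $M_{n,k}$, proved in section 6. There the a priori distribution must be chosen after the estimate. We start from a beta distribution and move its mass to the midpoints between successive values of the estimate. This reduces the problem to showing that equally spaced values are best. For sums of equal potentials on a circle, the corresponding fact was conjectured by Ambrus, Ball and Erdélyi [7] and proved by Hardin, Kendall and Saff [8]. In our problem the weights $b_x(p)$ vary with both $x$ and $p$, and we use instead a convexity inequality which tolerates this.

The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on $n$, on $k$ or on the estimate. We shall twice use the formula

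$$|y|^s=C\int_0^\infty(1-\cos\xi y)\,\xi^{-1-s}\,d\xi. \tag{2.1}$$

**3. A fixed number of trials.** We first strengthen Theorem 3.4 of [1]. The ordering in the following theorem comes from the sign-change argument of Karlin and Rubin [9].

THEOREM 3.1. *For every minimax estimate, each $\mu_x$ is without atoms, and no point of the support of $\mu_x$ exceeds a point of the support of $\mu_{x'}$ when $x<x'$. Consequently $M_{n,k}>M_n$ for all $n$ and $k$.*

PROOF. The loss is continuous and the spaces are compact. Hence there is a least favorable distribution $\Lambda$, and every minimax estimate $T$ is a Bayes estimate for $\Lambda$, with $R_T=M_n$ on the support of $\Lambda$ (see [10]). Thus $\mu_x$ is carried by the closed set $\mathcal A_x$ of points minimizing

$$V_x(t)=\int b_x(p)\,|p-t|^s\,d\Lambda(p).$$

Since $M_n>0$, $\Lambda$ is not concentrated on $\{0,1\}$, and so $b_x\Lambda\ne0$. The points of $\mathcal A_x$ minimize $V_x$ over the whole line, while $V_x$ is strictly concave near any point outside the support of $b_x\Lambda$. Therefore $\mathcal A_x$ lies in that support.

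Suppose that $x<x'$, $t\in\mathcal A_x$, $t'\in\mathcal A_{x'}$ and $t>t'$. Let $m=(t+t')/2$. The function

$$\{|p-t|^s-|p-t'|^s\}\left\{\frac{b_{x'}(p)}{b_{x'}(m)}-\frac{b_x(p)}{b_x(m)}\right\}$$

is nonpositive, and is negative outside $\{0,m,1\}$. Its integral with respect to $\Lambda$ is nonnegative, by the choice of $t$ and $t'$. Hence $\Lambda$ is concentrated on $\{0,m,1\}$. As $b_x(1)=0$, we get $t\in\{0,m\}$, which is false. This proves the ordering.

For any $t_0\in[0,1]$, dominated convergence gives

$$\lim_{p\to t_0}\frac{R_T(p)-R_T(t_0)}{|p-t_0|^s}=\sum_x b_x(t_0)\,\mu_x\{t_0\}.$$

If $t_0$ is an atom of $\mu_x$, it belongs to the support of $\Lambda$ and so maximizes $R_T$. It follows that $b_x(t_0)=0$. Thus either $t_0=0$ and $x>0$, or $t_0=1$ and $x<n$. In the first case the ordering forces $\mu_0\{0\}=1$, which has just been excluded. The second case is symmetric.

Finally, $M_{n,k}$ is attained, by compactness, and an estimate attaining it has atoms. ∎

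For one trial the problem can be solved completely. Put $a=(1-s)/2$ and

$$Q(t)=\int_t^1v^{-a}(1-v)^{a-1}\,dv.$$

We need the identity of Pólya and Szegő [11],

$$\int_0^1|p-t|^s\,[t(1-t)]^{a-1}\,dt=\frac{\pi}{\cos(\pi s/2)}=Q(0),\qquad 0\le p\le1. \tag{3.1}$$

THEOREM 3.2. *For $n=1$ the minimax estimate is unique. It is given by*

$$P(T>t\mid X=1)=P(T<1-t\mid X=0)=\frac{Q(t)}{(2t)^{1+s}\,Q(\frac12)},\qquad \tfrac12\le t\le1. \tag{3.2}$$

*Its risk is constant and equal to $M_1=2^{-1-s}Q(0)/Q(\frac12)$, whereas $M_{1,1}=4^{-s}$.*

PROOF. Consider any estimate with $\mu_0$ on $[0,\frac12]$ and $\mu_1$ on $[\frac12,1]$, both without atoms. Let $S(t)$ be $\mu_0[0,t)$ for $t\le\frac12$ and $\mu_1(t,1]$ for $t\ge\frac12$. Write $p=t+(p-t)$ and $q=(1-t)-(p-t)$. Since $(p-t)|p-t|^s$ has derivative $-(1+s)|p-t|^s$ in $t$, integration by parts gives

$$R_T(p)=\int|p-t|^s\,d\nu(t),\qquad d\nu=t\,d\mu_1+(1-t)\,d\mu_0-(1+s)S\,dt.$$

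On $(\frac12,1)$ we have $d\nu=-t^{-s}\,d(t^{1+s}S)$, and symmetrically on $(0,\frac12)$. For the estimate (3.2), $\nu$ therefore has density $2^{-1-s}[t(1-t)]^{a-1}/Q(\frac12)$. By (3.1) the risk has the stated constant value.

Let $\xi_1,\xi_2$ be independent beta variables with parameters $(a,a)$. Define a probability distribution $\Lambda$ by making $\int f\,d\Lambda$ proportional to

$$E\left[(\xi_1+\xi_2)^s\,f\!\left(\frac{\xi_1}{\xi_1+\xi_2}\right)\right].$$

Then $\Psi(t)=\int|p-t|^s\,d\Lambda$ is proportional to $E|(1-t)\xi_1-t\xi_2|^s$. For $t\ge\frac12$ the point $(1-t)\xi_1/t$ lies in $[0,1]$, so (3.1) applies to the integration over $\xi_2$. By this and symmetry, $\Psi(t)$ is proportional to $\max(t,1-t)^s$. Next,

$$V_1(t)=t\Psi(t)+\int(p-t)|p-t|^s\,d\Lambda,\qquad V_1'(t)=t\Psi'(t)-s\Psi(t).$$

The derivative is negative on $(0,\frac12)$ and zero on $(\frac12,1)$. Hence $\mathcal A_1=[\frac12,1]$, and likewise $\mathcal A_0=[0,\frac12]$. The estimate (3.2) is thus Bayes with constant risk. It is therefore minimax, and $\Lambda$ is least favorable.

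Any minimax estimate is Bayes for $\Lambda$ and has no atoms, so it is of the kind considered at the outset. Its risk is constant, because $\Lambda$ has support $[0,1]$. Subtract from its $\nu$ the multiple of $[t(1-t)]^{a-1}dt$ with the same total mass. The difference $\nu_0$ has mass zero and satisfies $\iint|p-t|^s\,d\nu_0\,d\nu_0=0$. By (2.1) its Fourier transform vanishes, so $\nu_0=0$. Integrating, with $S(0)=S(1)=0$ and $S(\frac12)=1$, we recover (3.2).

The estimate $\frac14+\frac12X$ has mean squared error $\frac1{16}$, and hence risk at most $4^{-s}$. A nonrandomized estimate with smaller risk at both $p=0$ and $p=1$ has risk greater than $4^{-s}$ at $p=\frac12$. ∎

**4. The midpoint rule.** From now on $n$ is taken sufficiently large, which is enough for Theorem 2.1, and we write $\sigma=n^{-1/2}$. Then

$$A_n=\kappa(\sigma/2)^s\{1-s\sigma+O(\sigma^2)\},$$

and the error allowed in Theorem 2.1 is $O(\sigma^{2+s})$.

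Let $I$ be an interval of length $g$ and midpoint $m$. For $p\in I$ let $\Phi_I(p)$ be half the squared distance from $p$ to the nearer end of $I$, and put $\Phi_I=0$ elsewhere. Two integrations by parts give

$$g f(m)-\int_I f=-\int f''\,\Phi_I. \tag{4.1}$$

This holds if $f'$ is absolutely continuous. It also holds if $f(p)$ is a smooth multiple of $|p-t|^s$ and $t$ is not interior to $I$. For $f(p)=|p-t|^s$ and $|m-t|=d\ge g/2$, we denote the quantity (4.1) by

$$e(g,d)=gd^s-\int_{d-g/2}^{d+g/2}y^s\,dy=s(1-s)\int|p-t|^{s-2}\,\Phi_I(p)\,dp. \tag{4.2}$$

Put $e_l=e(1,l+\frac12)$ for $l=0,1,\dots$. Then $0<e_l\le C(l+1)^{s-2}$. By the standard formula for the Hurwitz zeta function,

$$2\sum_{l\ge0}e_l=2\lim_{L\to\infty}\Big\{\sum_{l<L}(l+\tfrac12)^s-\frac{L^{1+s}}{1+s}\Big\}=2\zeta(-s,\tfrac12)=\gamma. \tag{4.3}$$

LEMMA 4.1. *There are numbers $0\le B_l\le C(l+1)^{s-3}$ such that, for all $h>0$ and $0\le g\le2d$,*

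$$e(g,d)\ge h^s\big\{e_l\,[(1+s)g-sh]-B_l\,[d-(l+\tfrac12)g]\big\}.$$

PROOF. The binomial series expresses $e(g,d)$ as a sum of positive multiples of $g^{2m+1}d^{s-2m}$, $m\ge1$. A function $g^ud^{-v}$ with $v\ge0$ and $u\ge v+1$ is convex, as its Hessian shows. Hence $e$ is convex. It is also homogeneous of degree $1+s$.

Let $B_l=-\partial e/\partial d$ at $(1,l+\frac12)$. The bounds on $B_l$ follow from the last expression in (4.2). By Euler's relation, $\partial e/\partial g=(1+s)e_l+(l+\frac12)B_l$ at the same point. The asserted inequality says that $e$ lies above its tangent plane at $(h,(l+\frac12)h)$. ∎

Let $\varphi$ be the standard normal density and $H(\alpha)=E|Z-\alpha|^s$. By (2.1),

$$H(\alpha)-\kappa=C\int_0^\infty(1-\cos\alpha\xi)\,e^{-\xi^2/2}\,\xi^{-1-s}\,d\xi.$$

Also $H''(0)=E[(Z^2-1)|Z|^s]=s\kappa$, and $H(\alpha)\sim|\alpha|^s$ at infinity. Hence

$$c\min(\alpha^2,|\alpha|^s)\le H(\alpha)-\kappa\le\tfrac12s\kappa\alpha^2. \tag{4.4}$$

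Let $U_k$ be independent of $X$ and uniform on the points $u_i=(i-\frac12)/k-\frac12$, $i=1,\dots,k$.

LEMMA 4.2. *Let $\Sigma=\sqrt{npq}$ and $y=np+\alpha\Sigma$. Uniformly for $pq$ bounded away from zero, $|\alpha|\le2$ and $k\ge1$,*

$$E_p|X+U_k-y|^s\le\Sigma^s\{H(\alpha)+C\sigma|(p-q)\alpha|+C\sigma^2\}+\frac{\gamma\,k^{-1-s}}{\Sigma\sqrt{2\pi}}.$$

PROOF. Let

$$\vartheta(t)=\sum_{x=-\infty}^{\infty}\Big\{|x-t|^s-\int_{x-1/2}^{x+1/2}|v-t|^s\,dv\Big\}.$$

This function has period 1 and is symmetric about $\frac12$. In the partial sum over $|x|\le L$, a bounded change of $t$ alters the total integral by only $O(L^{s-1})$. We draw two conclusions from this.

First, on $[0,1]$ the function $\vartheta$ is a limit of concave functions. It is therefore bounded, with maximum $\vartheta(\frac12)=\gamma$ by (4.3).

Second, $E\vartheta(y-U_k)$ is the total error of the midpoint rule of mesh $1/k$ for the function $|v-y|^s$. By a change of scale this is $k^{-1-s}$ times a value of $\vartheta$. Thus

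$$E\vartheta(y-U_k)\le\gamma k^{-1-s}. \tag{4.5}$$

With $z=(v-np)/\Sigma$, let

$$f(v)=\Sigma^{-1}\varphi(z)\Big\{1+\frac{q-p}{6\Sigma}(z^3-3z)\Big\}.$$

The local Edgeworth expansion of the binomial distribution states that $b_v(p)=f(v)+O(\Sigma^{-3}(1+|z|)^{-4})$ for all integers $v$, where $b_v=0$ outside $\{0,\dots,n\}$.

For $|t-y|\le\frac12$ put $\chi(v)=\{f(v)-f(t)\}|v-t|^s$. Then $\chi'$ is absolutely continuous, and $\chi(t+\Sigma z)=\Sigma^{s-1}\chi_0(z)$ with $|\chi_0''(z)|\le C\min(|z|^{s-1},|z|^{s-2})$. Hence $\int|\chi''|\le C\Sigma^{s-2}$. Applying (4.1) to $\chi$ on each interval $[x-\frac12,x+\frac12]$, we obtain

$$E_p|X-t|^s=\int f(v)|v-t|^s\,dv+f(t)\vartheta(t)+O(\Sigma^{s-2}).$$

Put $t=y-U_k$ and average. The integral has second derivative $O(\Sigma^{s-2})$ in $t$, and $EU_k=0$, so it may be evaluated at $t=y$. There it equals

$$\Sigma^s\Big\{H(\alpha)+\frac{q-p}{6\Sigma}\,E[(Z^3-3Z)|Z-\alpha|^s]\Big\}.$$

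The last expectation is a smooth odd function of $\alpha$, and so is $O(|\alpha|)$. Finally $f(t)=\Sigma^{-1}\varphi(\alpha)+O(\Sigma^{-2})$, and (4.5) completes the proof. ∎

**5. A nearly minimax estimate.** Let

$$F(y)=y-4\sigma\,(y-\tfrac12)\,y(1-y),$$

and let $T_k$ be $F((X+U_k)/n)$, truncated to $[0,1]$. Near $\frac12$ the function $F$ shrinks like the squared error minimax estimate of [1], which is there credited to Rubin. Toward the ends it shrinks less. Define $T_\infty$ in the same way, with $U_\infty$ uniform on $(-\frac12,\frac12)$, and put $D_{n,\infty}=0$.

THEOREM 5.1. *For $1\le k\le\infty$ and all $p$, we have $R_{T_k}(p)\le A_n+D_{n,k}+C\sigma^{2+s}$.*

PROOF. It suffices to treat finite $k$ and pass to the limit. Write $Y=(X+U_k)/n$. Since $|F(Y)-p|\le2|Y-p|+2\sigma pq$, Jensen's inequality gives

$$R_{T_k}(p)\le(3\sigma\sqrt{pq}+\sigma^2)^s. \tag{5.1}$$

This is less than $A_n$ when $pq$ is below a suitable positive constant. We may therefore suppose $pq$ bounded away from zero.

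Let $w=2p-1$ and $y=F^{-1}(p)$. From $F'(y)=1-\sigma+12\sigma(y-\frac12)^2$ and $F(\frac12)=\frac12$ we find

$$F'(y)^s\le1-s\sigma+C\sigma w^2,\qquad y-p=2\sigma w\,pq+O(\sigma^2|w|).$$

Hence $\alpha=n(y-p)/\Sigma$ satisfies $|\alpha|\le(1+C\sigma)|w|$. Since $F''=O(\sigma)$,

$$R_{T_k}(p)\le F'(y)^s\,E|Y-y|^s+C\sigma\,E|Y-y|^{1+s},$$

and the last term is $O(\sigma^{2+s})$.

Apply Lemma 4.2 at the point $ny$. We have $(\Sigma/n)^s=(\sigma/2)^s(1-w^2)^{s/2}$, and by (4.4)

$$(1-w^2)^{s/2}H(\alpha)\le\kappa\exp\{\tfrac s2(\alpha^2-w^2-\tfrac12w^4)\}\le\kappa(1-cw^4+C\sigma w^2).$$

The last term of Lemma 4.2, divided by $n^s$, equals $D_{n,k}(1-w^2)^{-1/2}$, which is at most $D_{n,k}+C\sigma^{1+s}w^2$. Altogether,

$$R_{T_k}(p)\le\kappa(\sigma/2)^s\{1-s\sigma-cw^4+C\sigma w^2+C\sigma^2\}+D_{n,k}.$$

The maximum of $-cw^4+C\sigma w^2$ is $O(\sigma^2)$. ∎

**6. Lower bounds.** Let $\lambda$ be the probability density proportional to $(pq)^{\sqrt n/2}$. This is nearly the least favorable density for squared error in [1]. Put

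$$N=n+\sqrt n,\qquad z_x=\frac{x+\sqrt n/2}{N},\qquad m_x=\int b_x\lambda.$$

Call $x$ *central* if $|x/n-\frac12|\le\frac14$.

LEMMA 6.1. *There are numbers $0\le\rho_x\le C\sigma^s$, with*

$$\sum_{x\ \mathrm{central}}m_x\rho_x\ge A_n-C\sigma^{2+s},$$

*such that for central $x$, all $t$, and all $z$ with $|z-z_x|\le\sigma^2$,*

$$\int b_x(p)|p-t|^s\lambda(p)\,dp\ge m_x\Big\{\rho_x+c\sigma^s\min\Big(1,\frac{(t-z)^2}{\sigma^2}\Big)\Big\}.$$

*In particular $M_n\ge A_n-C\sigma^{2+s}$.*

PROOF. The a posteriori density is proportional to $p^{Nz_x}q^{N(1-z_x)}$, and its logarithm has second derivative at most $-N$. Let $\sigma_x^2=z_x(1-z_x)/N$ and $Y=(p-z_x)/\sigma_x$. The density of $Y$, divided by its value at 0, is at most $e^{-cy^2}$. For $|y|\le n^{1/6}$ this ratio equals $\exp\{-\frac12y^2+\theta y^3+O(\sigma^2y^4)\}$, with $\theta=O(\sigma)$. Thus on the whole line $Y$ has density

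$$\varphi(y)(1+\theta y^3)+O(\sigma^2e^{-cy^2}).$$

The function $E[Z^3|Z-\alpha|^s]$ is smooth and odd, and is $O(\min(|\alpha|,|\alpha|^s))$. With (4.4) this gives

$$E|Y-\alpha|^s\ge\kappa+c\min(1,\alpha^2)-C\sigma^2.$$

The second inequality of the lemma follows, with $\rho_x=\kappa\sigma_x^s-C\sigma^{2+s}$. Replacing $z_x$ by $z$ affects only the constants.

Under $\lambda$ we have $E(2p-1)^2=1/(\sqrt n+3)$ and $E(2p-1)^4\le3\sigma^2$. Hence $W=2z_X-1=(2X-n)/N$ satisfies $EW^2\le\sigma+\sigma^2$ and $EW^4\le C\sigma^2$, and $X$ is central except with probability $O(\sigma^2)$. The first inequality now follows from

$$\sigma_X^s=(4N)^{-s/2}(1-W^2)^{s/2}\ge(\sigma/2)^s(1+\sigma)^{-s/2}\,(1-\tfrac s2W^2-W^4).\qquad∎$$

THEOREM 6.2. *Every estimate of the form $T=t(X,I)$, with $I$ uniform on $\{1,\dots,k\}$ and independent of $X$, satisfies*

$$\sup_pR_T(p)\ge A_n+D_{n,k}-C\sigma^{2+s}.$$

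PROOF. We use a number $0<\eta\le\frac15$, to be fixed at the end in terms of $s$. The constants $C_0$ and $c_0$ do not depend on $\eta$, but the others may. All terms $o(\cdot)$ are uniform in $k$ and $T$. Put

$$h=\frac1{Nk},\qquad r=n^{-3/4},\qquad \varepsilon=n^{-1/4}\log n,\qquad \beta=\sigma\sqrt{2/\pi},\qquad J=[\tfrac12-\varepsilon,\tfrac12+\varepsilon].$$

Note that $\varepsilon^2\le C\sigma^{1-s}$, $\max\lambda\le Cn^{1/4}$ and $\int_J\lambda\ge1-C\sigma$. Also, if $|p-\frac12|\le2\varepsilon$, and if $p'$ and $x/n$ are within $3\sigma$ of $p$, then

$$\lambda(p')\le\lambda(p)\{1+C\varepsilon|p'-p|/\sigma\},\qquad \lambda(p)\le Cnm_x. \tag{6.1}$$

Indeed, within $3\sigma$ of $p$ we have $|(\log\lambda)'|\le C\varepsilon/\sigma$ and $b_x\ge c\sigma$.

(i) *The a priori distribution.* For each pair $j=(x,i)$ write

$$t_j=t(x,i),\qquad f_j(p)=b_x(p)|p-t_j|^s,\qquad z_j=z_x+u_i/N.$$

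Then $R_T=k^{-1}\sum_jf_j$. The $z_j$ form a grid of mesh $h$, and

$$|z_j-x/n|\le\sigma(|x/n-\tfrac12|+\sigma). \tag{6.2}$$

We measure the departure of $T$ from this grid by

$$\delta_j=\min(1,|t_j-z_j|/\sigma),\qquad \Delta=\frac1k\sum_{j:\ x\ \mathrm{central}}m_x\delta_j^2.$$

By Lemma 6.1 the departure costs at least $c\sigma^s\Delta$, so errors of size $o(\sigma^s)\Delta$ will be harmless.

Call $j$ *close* if $\delta_j\le\eta$, and *far* otherwise. Let $\tau_j=t_j$ for close $j$ and $\tau_j=z_j$ for far $j$. The *nodes* are the $\tau_j$, counted with multiplicity, together with certain *extra nodes*. These are the multiples of $4r$ in $[0,1]$ at distance more than $2r$ from every $\tau_j$.

Arrange the nodes as $y_0\le y_1\le\cdots$. From here on $i$ indexes the gaps $I_i=[y_i,y_{i+1}]$. Let $g_i$ be the length of $I_i$ and $p_i$ its midpoint. The extra nodes ensure that $g_i\le8r$. Let $\omega_i=\min_{I_i}\lambda$ if $I_i\subset J$, and $\omega_i=0$ otherwise. Define

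$$\psi(f)=\sum_i\omega_i\Big\{g_if(p_i)-\int_{I_i}f\Big\},\qquad \Phi=\sum_i\omega_i\Phi_{I_i}.$$

Then $\int f\lambda+\psi(f)$ is the integral of $f$ with respect to a probability distribution. Hence

$$\sup_pR_T(p)\ge\frac1k\sum_j\Big\{\int f_j\lambda+\psi(f_j)\Big\}, \tag{6.3}$$

and every term in braces is nonnegative.

(ii) *Counting the nodes.* Let $y$ be an extra node with $|y-\frac12|\le2\varepsilon$. At least $r/h$ indices $j$ have $|z_j-y|\le r$. Each of them has $|\tau_j-z_j|>r$, and so $\delta_j^2\ge r^2/\sigma^2=\sigma$. By (6.1) they contribute at least $cr\sigma\lambda(y)$ to $\Delta$. Different extra nodes give disjoint sets of indices. Therefore

$$\sum_{y\ \mathrm{extra},\ |y-1/2|\le2\varepsilon}\lambda(y)\le Cn^{5/4}\Delta. \tag{6.4}$$

If $\tau_j\in J$, then (6.1) gives $\lambda(\tau_j)\le\lambda(z_j)(1+C\varepsilon^2+\delta_j^2)$ and $h\lambda(z_j)\le Cm_x/k$. Since $\lambda$ is unimodal, $h\sum_j\lambda(z_j)\le1+h\max\lambda$. Combining these facts with (6.4) and $\omega_i\le\lambda(y_i)$, we get

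$$h\sum_i\omega_i\le1+C\varepsilon^2+Cn^{1/4}\Delta. \tag{6.5}$$

The function $\lambda\mathbf 1_J$ and the sequence $\omega_i$ are unimodal, so each has total variation at most $Cn^{1/4}$. As $g_i\le8r$ and $rn^{1/4}=\sigma$, it follows that for every integer $m$,

$$\sum_i\omega_ig_i\ge1-C\sigma,\qquad \Big|\sum_i\omega_i(g_{i+m}-g_i)\Big|\le C|m|\sigma. \tag{6.6}$$

Here $g_i$ and $\omega_i$ are taken as zero outside their range.

(iii) *The gain from the nodes.* For a node $y$ put

$$K(y)=s(1-s)\int_{|p-y|\le\sigma}|p-y|^{s-2}\,\Phi(p)\,dp.$$

We claim that

$$\frac\beta k\sum_{\mathrm{nodes}}K(y)\ge D_{n,k}+c_0\eta^{s-1}\sigma^{s-2}\int\Phi-C\sigma^{2+s}-o(\sigma^s)\Delta. \tag{6.7}$$

Let $L=\lceil\eta\sigma/h\rceil$, so that $\eta k/\sigma\le L\le Ck/\sigma$. Every $\tau_j$ is within $\eta\sigma$ of $z_j$. Hence any open interval of length $5\eta\sigma$ in $[\frac14,\frac34]$ contains at least $3\eta\sigma/h-1\ge2L$ nodes. If $I_i\subset J$ and $0\le l<2L$, the nodes $y_{i+1+l}$ and $y_{i-l}$ are therefore within $5\eta\sigma\le\sigma$ of every point of $I_i$. Their distances from $p_i$ are

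$$d^{\pm}_{il}=\tfrac12g_i+g_{i\pm1}+\cdots+g_{i\pm l}.$$

By (4.2),

$$\sum_{\mathrm{nodes}}K(y)\ge\sum_{l<2L}\sum_i\omega_i\{e(g_i,d^+_{il})+e(g_i,d^-_{il})\}.$$

Again by (4.2), the terms with $L\le l<2L$ total at least $2Ls(1-s)(5\eta\sigma)^{s-2}\int\Phi$. After multiplication by $\beta/k$ this gives the second term on the right of (6.7).

To the terms with $l<L$ we apply Lemma 4.1. From (6.5) and (6.6),

$$\sum_i\omega_i[(1+s)g_i-sh]\ge1-C\varepsilon^2-Cn^{1/4}\Delta,\qquad \Big|\sum_i\omega_i[d^\pm_{il}-(l+\tfrac12)g_i]\Big|\le Cl^2\sigma.$$

In view of (4.3), these terms total at least

$$h^s\{\gamma-CL^{s-1}-C\sigma L^s-C\varepsilon^2-Cn^{1/4}\Delta\}\ge h^s\{\gamma-Ck^s\sigma^{1-s}-Cn^{1/4}\Delta\}.$$

Now $\beta h^s/k=\sqrt{2/\pi}\,k^{-1-s}\sigma^{1+2s}(1+O(\sigma))$, and $\sigma^{1+2s}n^{1/4}=o(\sigma^s)$. This proves (6.7).

(iv) *The close indices.* Let $j$ be close, $p\in J$ and $p\ne t_j$. Write

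$$v=\frac{x/n-p}{\sigma},\qquad u=\frac{|p-t_j|}{\sigma},\qquad \theta=\frac{|t_j-x/n|}{\sigma}.$$

By (6.2), $\theta\le1$. Also $|v|\le u+\theta$ and $u\le|v|+1$. Since $|b_x'|\le C_0|v|b_x/\sigma$ and $b_x''\le C_0v^2b_x/\sigma^2$,

$$-\sigma^{2-s}f_j''(p)\ge b_x(p)\{s(1-s)u^{s-2}-C_0|v|u^{s-1}-C_0v^2u^s\}.$$

If $u>1$, the expression in braces is at least $-C_0(1+v^2)^2$. If $u\le1$, then $|v|\le2$, $\theta\le\delta_j+2\varepsilon$, and $|v|u^{s-1}\le2+\theta^2u^{s-2}$. In this case Stirling's formula gives $c_0\beta\le b_x(p)\le C_0\beta$ and

$$b_x(p)\ge\beta(1-C_0\sigma^2-C_0v^2)\ge\beta(1-C_0\sigma^2-2C_0u^2-2C_0\theta^2).$$

In both cases, then, with a larger $C_0$,

$$-f_j''(p)\ge s(1-s)\beta(1-C_0\varepsilon^2-C_0\delta_j^2)\,|p-t_j|^{s-2}\,\mathbf 1_{\{u\le1\}}-C_0\sigma^{s-2}(1+v^2)^2b_x(p).$$

Since $t_j$ is a node, (4.1) gives $\psi(f_j)=-\int f_j''\Phi$. Moreover $\sum_x(1+v^2)^2b_x(p)\le2$. Hence

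$$\frac1k\sum_{j\ \mathrm{close}}\psi(f_j)\ge(1-C_0\varepsilon^2)\frac\beta k\sum_{\mathrm{nodes}}K(y)-2C_0\sigma^{s-2}\int\Phi-\mathcal E,$$

where, because $\delta_j>\eta$ for far $j$, we may take

$$\mathcal E=\frac{C\beta}{k}\Big\{\sum_j\delta_j^2K(\tau_j)+\sum_{y\ \mathrm{extra}}K(y)\Big\}.$$

We have $K(y)=0$ unless $y$ is within $\sigma$ of $J$. For a node $y$ within that distance, and $|p-y|\le\sigma$, we have $\Phi(p)\le C\lambda(y)\min(|p-y|,4r)^2$. Thus $K(y)\le C\lambda(y)r^{1+s}$. By (6.1) and (6.4),

$$\mathcal E\le C\sigma r^{1+s}(n+n^{5/4})\Delta\le Cr^s\Delta=o(\sigma^s)\Delta.$$

Now fix $\eta$ so small that $\frac12c_0\eta^{s-1}\ge2C_0$, with $c_0$ as in (6.7). The terms in $\int\Phi$ then have a nonnegative sum. Since $\varepsilon^2D_{n,k}\le C\sigma^{2+s}$, we conclude that

$$\frac1k\sum_{j\ \mathrm{close}}\psi(f_j)\ge D_{n,k}-C\sigma^{2+s}-o(\sigma^s)\Delta. \tag{6.8}$$

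(v) *The far indices.* Let $p\in I_i\subset J$, with $v$ as before. If $|v|\le\log n$, then $b_x(p_i)\ge(1-C\varepsilon)b_x(p)$, because $|p-p_i|\le4r$. If $|v|>\log n$, then $f_j(p)\le b_x(p)\le e^{-2v^2}\le n^{-3}$ by Hoeffding's inequality. In either case

$$f_j(p_i)-f_j(p)\ge-C\varepsilon f_j(p)-(4r)^sb_x(p)-n^{-3}.$$

Multiplying by $\omega_i\le\lambda(p)$ and integrating, we get

$$\int f_j\lambda+\psi(f_j)\ge(1-C\varepsilon)\int f_j\lambda-(4r)^sm_x-n^{-3}.$$

For far $j$ with $x$ central, Lemma 6.1 and the inequality $\delta_j>\eta$ now give

$$\int f_j\lambda+\psi(f_j)\ge m_x\{\rho_x+(c-o(1))\sigma^s\delta_j^2\}-n^{-3}. \tag{6.9}$$

We return to (6.3). For noncentral $x$, discard $\int f_j\lambda$ when $j$ is close and the whole term when $j$ is far. To what remains apply Lemma 6.1, (6.8) and (6.9). The result is

$$\sup_pR_T(p)\ge A_n+D_{n,k}-C\sigma^{2+s}+(c-o(1))\sigma^s\Delta,$$

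and the last term is nonnegative for large $n$. ∎

Theorem 2.1 follows from Theorem 5.1, Lemma 6.1 and Theorem 6.2.

**7. Deficiency and sufficiency.** The error in Theorem 2.1 is of the same order as the effect of one more trial. The theorem therefore determines, to within a bounded number of trials, the deficiency in the sense of [12] that results from limiting randomization. Let $d_{n,k}$ be the least integer $d\ge0$ for which $M_{n+d,k}\le M_n$.

COROLLARY 7.1. *As $n\to\infty$, uniformly in $k$,*

$$d_{n,k}=\sqrt{\frac2\pi}\;\frac{2^{1+s}\gamma}{s\kappa}\;\frac{n^{(1-s)/2}}{k^{1+s}}+O(1).$$

*In particular, if $\ell_n$ tosses of a fair coin are allowed, the deficiency remains bounded if and only if*

$$\ell_n\ge\frac{1-s}{2(1+s)}\log_2n-O(1).$$

PROOF. Let $d^*$ be the main term above. For $0\le d\le\sqrt n$, Theorem 2.1 and Taylor's formula give

$$M_{n+d,k}-M_n=2^{-1-s}s\kappa\,n^{-1-s/2}\{d^*-d+O(1)\}.$$

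Since $d^*=o(\sqrt n)$, the first assertion follows. For the second, put $k=2^{\ell_n}$. ∎

Finally, suppose that the individual trials are observed, and let $M_n^*$ be the minimax risk among nonrandomized functions of the whole sequence. For convex loss nothing is lost by passing to nonrandomized functions of the sufficient statistic $X$ (Theorem 3.3 of [1]). For the present loss we can say how much is lost.

THEOREM 7.2. *We have $M_n<M_n^*\le M_n+Cn^{-1-s/2}$. Hence $M_{n,1}-M_n^*\sim\sqrt{2/\pi}\,\gamma\,n^{-s-1/2}$ as $n\to\infty$.*

PROOF. The value $M_n^*$ is attained. A function of the sequence has, given $X$, a distribution that is finitely supported and free of $p$. So the first inequality follows from Theorem 3.1.

For the second, let $k_x=\binom nx$. Let $i$ be the lexicographic rank of the observed sequence among the $k_X$ sequences with the same number of successes. Put $U^*=(i-\frac12)/k_X-\frac12$, and let $T^*$ be $F((X+U^*)/n)$, truncated to $[0,1]$. The bound (5.1) used only $|U_k|\le\frac12$, so it holds for $T^*$. We may again suppose $pq$ bounded away from zero.

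Let $U'$ be uniform on $(-\frac12,\frac12)$ and independent of the trials. Then $U^*+U'/k_X$ is uniform on the same interval and independent of $X$, and may serve as $U_\infty$. With this choice $|T^*-T_\infty|\le1/k_X$, so the two risks differ by at most $E_pk_X^{-s}$. Since $k_x\ge2^{\min(x,n-x)}$, this is exponentially small in $n$, uniformly in the values of $p$ considered. Theorem 5.1 and Lemma 6.1 give the second inequality, and Theorem 2.1 gives the last assertion. ∎
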